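# A short proof of the generalization bound for the pure accuracy measure

Claude

*Autonomous unpublished manuscript*

**Abstract**

A classifier can agree with the labels by chance. The pure accuracy (PA), which coincides with Cohen's κ, discounts this agreement. Wang, Qian and Li (2020) established the consistency of learning by PA through a generalization bound for hypothesis spaces of finite VC dimension. Their argument uses a tail inequality for ratios, a symmetrization lemma for ratios and a partition of the hypothesis space. We replace these three steps with one elementary inequality: the change in PA, multiplied by the minority class proportion, is at most twice the largest change in an entry of the confusion matrix. The classical VC inequality then gives their bound with the same exponent, a smaller prefactor and without their distribution-dependent sample size condition. The printed bound has a random right-hand side, and we make its meaning precise. We also recover their bound for finite hypothesis spaces.

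**Keywords** Pure accuracy · Cohen's κ · Generalization bound · Bayes-risk consistency

## 1 Introduction

When a disease is rare, a test that declares every patient healthy is usually right, although it detects nothing. The accuracy rewards such a test. The pure accuracy gives it the score zero, because it subtracts the agreement expected from guessing and rescales what remains.

To learn by PA, one needs its empirical value to approach its true value uniformly over the hypothesis space. The obstacle is that PA is a ratio whose denominator depends on both the classifier and the sample. The main theorem of Wang et al. (2020), their Theorem 5, bounds the uniform deviation in terms of the VC dimension. In this paper, we prove that bound by removing the ratio before any probability is estimated.

### 1.1 Related work

Wang et al. (2020) begin with a tail inequality for a quotient of random variables (their Lemma 5). From it and two applications of Bernstein's inequality, they derive a ghost sample lemma for the pure loss, valid for sufficiently large samples (their Lemma 6). They then divide the hypothesis space into $N+1$ parts and cite a two-sample VC bound on each part. Their Eq. (118) treats the two samples as having the same denominator, which need not hold; no such step is needed here. Wang et al. (2023) give further bounds for PA. We did not have access to that text and make no comparison with its proofs.

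For other non-decomposable measures, it is standard to combine a Lipschitz estimate with uniform convergence of the confusion matrix, and we follow this plan. The closest argument is that of Kotłowski and Dembczyński (2017), who treat threshold selection for linear-fractional measures with fixed coefficients and a denominator bounded below. They also use the quotient identity from which our Eq. (8) starts. Dembczyński et al. (2017) allow the Lipschitz constants to depend on the class proportion. Singh and Khim (2022) assume Lipschitz continuity in the maximum norm. To obtain the bound of Wang et al. in this way, one needs the Lipschitz estimate itself, with the right constant and with the class proportion allowed to vary. Lemma 1 supplies it.

The probabilistic ingredient is the inequality of Vapnik and Chervonenkis (1971), with the exponent of Vapnik (1998, Chap. 4). We include a short proof because the constant matters, and claim no novelty for its ideas. Symmetrization by Jensen's inequality appears, for example, in Panchenko (2003). Viewing a random subset as conditioned coin tosses is familiar from random graphs (Janson et al. 2000, Chap. 1).

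### 1.2 Contributions

The paper offers three results:

- A Lipschitz inequality for PA with the best constant, valid for every pair of confusion matrices (Lemma 1).
- The bound for spaces of finite VC dimension, obtained from this inequality and one application of the VC inequality (Theorem 2 and Corollary 1). This is the main result.
- The companion bound for finite spaces (Theorem 1), which the main proof does not use.

Section 2 fixes the notation, Sect. 3 states the Lipschitz inequality, Sect. 4 gives the generalization bounds, and Sect. 5 concludes. The proofs are collected in the Appendix. None of them uses a result of Wang et al. (2020).

## 2 Preliminaries

Let $(X,Y)$ be a random pair in $\mathcal X\times\{+1,-1\}$, and let $\mathcal S_N$ consist of $N$ independent copies of it. Write $\widehat{\mathbb P}_N$ and $\widehat{\mathbb E}_N$ for frequencies and averages over $\mathcal S_N$. Let $\mathcal H$ be a set of classifiers $h:\mathcal X\to\{+1,-1\}$. As usual, the suprema below are assumed measurable. The confusion matrix $C=(TP,FP,FN,TN)$ of $h$ lists the probabilities of the four cells in Table 1.

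**Table 1** Cells and margins of the confusion matrix

| | $Y=+1$ | $Y=-1$ | Total |
|---|---|---|---|
| $h(X)=+1$ | $TP$ | $FP$ | $q$ |
| $h(X)=-1$ | $FN$ | $TN$ | $1-q$ |
| Total | $p$ | $1-p$ | $1$ |

### 2.1 The pure accuracy and the pure loss

For any confusion matrix, put

$$L=FP+FN,\qquad D=p(1-q)+(1-p)q,\qquad m=\min\{p,1-p\}.$$

Thus $L$ is the error probability, $1-D$ is the random accuracy, and $m=(1-|2p-1|)/2$ is the minority class proportion.

**Definition 1** (Cohen 1960; Wang et al. 2020) The pure loss is $PL=L/D$, and the pure accuracy is $PA=1-PL$.

If $D=0$, then $p=q\in\{0,1\}$ and $L=0$. In this case we set $PL=0$; any value in $[0,1]$ would do. Hence $L=PL\cdot D$ always holds. The symbols $\widehat C_N(h)$, $\widehat{PL}_N(h)$, $\widehat p_N$ and $\widehat m_N$ denote the same quantities computed under $\widehat{\mathbb P}_N$.

### 2.2 Three standard inequalities

We use only the following outside facts.

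**(F1)** (Hoeffding 1963) If $U$ takes values in an interval of length $w$, then $\mathbb E e^{\lambda(U-\mathbb EU)}\le e^{\lambda^2w^2/8}$ for all real $\lambda$. The average of $N$ independent copies of $U$ differs from $\mathbb EU$ by at least $s>0$ with probability at most $2e^{-2Ns^2/w^2}$.

**(F2)** (Sauer 1972; see Devroye et al. 1996, Chap. 13) A class of VC dimension $d\le n$ labels any $n$ points in at most $(en/d)^d$ ways. For $d=0$, this expression is read as $1$.

**(F3)** (Cover and Thomas 2006, Lemma 17.5.1) For $0<k<n$, a binomial variable with parameters $n$ and $k/n$ equals $k$ with probability at least $\sqrt{n/(8k(n-k))}$. In particular, this probability is at least $1/\sqrt{2n}$, which is also true for $k=0$ and $k=n$.

## 3 On the stability of the pure loss measure

The following deterministic lemma deals with the fractional form of PL.

**Lemma 1** *Any two confusion matrices $C$ and $C'$ satisfy*

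$$\max\{m,m'\}\,|PL'-PL|\le 2\,\|C'-C\|_\infty, \tag{1}$$

*where primes mark the quantities computed from $C'$.*

The reason is a cancellation. The slopes of the denominator $D$ are $1-2p$ and $1-2q$, and in the difference of two ratios they are multiplied by the pure loss. Although the pure loss can be as large as $2$, its product with either slope is at most $1$ in absolute value.

**Example 1** (Sharpness) Take $C=(0,0,p,1-p)$ and $C'=(s,0,p-s,1-p)$, where $0<s\le p\le 1/2$. Then

$$\frac{m\,|PL'-PL|}{\|C'-C\|_\infty}=\frac{2p(1-p)}{p+(1-2p)s}.$$

Letting $s\to0$ and then $p\to0$ shows that the constant $2$ in (1) cannot be reduced.

## 4 Consistency analysis of the pure loss measure

Define the estimation error

$$G_N=\sup_{h\in\mathcal H}\big|\widehat{PL}_N(h)-PL(h)\big|.$$

A minimizer $\widehat h$ of $\widehat{PL}_N$ over $\mathcal H$ satisfies $PL(\widehat h)-\inf_{h\in\mathcal H}PL(h)\le2G_N$. Thus convergence of $G_N$ to zero gives consistency within $\mathcal H$. It gives Bayes-risk consistency when the infimum over $\mathcal H$ equals the infimum over all classifiers, as Eq. (23) of Wang et al. (2020) presupposes.

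### 4.1 The generalization bound in a finite hypothesis space

**Theorem 1** *Let $\mathcal H$ be finite and $\varepsilon\in(0,1]$. Then*

$$\mathbb P\{G_N>\varepsilon\}\le8|\mathcal H|e^{-2N\beta^2\varepsilon^2},\qquad \beta=\min_{h\in\mathcal H}\frac{L(h)}{\min\{2+PL(h),\,2PL(h)+1\}}. \tag{2}$$

Theorem 4 of Wang et al. (2020) has the bound $8|\mathcal H|\exp\{-2N(\alpha\varepsilon-Rc(\mathcal H)/2)^2\}$, where $Rc(\mathcal H)\ge0$ is the Rademacher complexity. Its derivation requires $\alpha\varepsilon\ge Rc(\mathcal H)/2$. The constant $\alpha$ is $\min_h L/(2+PL)$ in their main text and $\min_h L/(2PL+1)$ in their appendix. Both are at most $\beta$, so (2) implies both versions in that range.

### 4.2 The generalization bound in an infinite hypothesis space

We use the VC inequality in the following form.

**Lemma 2** (after Vapnik and Chervonenkis 1971; Vapnik 1998) *Suppose that a family $\mathcal E$ of events produces at most $\Pi$ indicator vectors on any list of $2N$ points. Then for every $s>0$,*

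$$\mathbb P\Big\{\sup_{E\in\mathcal E}\big|\widehat{\mathbb P}_N(E)-\mathbb P(E)\big|>s\Big\}\le4\sqrt N\,\Pi\,e^{-Ns^2}. \tag{3}$$

Lemmas 1 and 2 give the main result at once.

**Theorem 2** *Let $\mathcal H$ have VC dimension $d\le2N$. For every distribution and every $t>0$,*

$$\mathbb P\big\{\max\{m,\widehat m_N\}\,G_N>t\big\}\le16\sqrt N\Big(\frac{2eN}{d}\Big)^{d}e^{-Nt^2/4}. \tag{4}$$

To compare this with Theorem 5 of Wang et al. (2020), put

$$\Phi(\pi,\varepsilon)=4(N+1)\exp\left\{-\left(\frac{\varepsilon^2(1-|2\pi-1|)^2}{16}-\frac{d\ln(2eN/d)}{N}\right)N\right\}.$$

That theorem is printed as $\mathbb P\{G_N>\varepsilon\}\le\Phi(\widehat p_N,\varepsilon)$. It assumes $\varepsilon\in(0,1]$ and $N\ge5(6+4\alpha\varepsilon)\alpha^{-2}\varepsilon^{-2}$, where $\alpha=\min_hL/(2PL+1)\le1$. These assumptions force $N\ge30$. The condition $d\le2N$ is implicit in its use of (F2).

The printed inequality compares a number with a random variable, so it needs an interpretation. One can read $\widehat p_N$ as the true proportion, include its value in the event, or read the inequality as a confidence bound computed from the data. Theorem 2 gives all three forms with the printed constants.

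**Corollary 1** (the bound of Wang et al. 2020, Theorem 5) *Let $N\ge14$ and $d\le2N$. For all $\varepsilon>0$ and $\pi\in[0,1]$,*

$$\mathbb P\{G_N>\varepsilon\}\le\Phi(p,\varepsilon), \tag{5}$$

$$\mathbb P\big\{G_N>\varepsilon,\ |2\widehat p_N-1|\le|2\pi-1|\big\}\le\Phi(\pi,\varepsilon). \tag{6}$$

*Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\big(1-|2\widehat p_N-1|\big)\,G_N\le4\sqrt{\frac{d\ln(2eN/d)+\ln(4(N+1)/\delta)}{N}}. \tag{7}$$

For $0<p<1$, the bound (5) is summable in $N$, so $G_N\to0$ almost surely. This proves consistency for every space of finite VC dimension, including every finite space.

Two further readings are conceivable: that the printed inequality holds for every realized value of $\widehat p_N$, or that it holds conditionally on $\widehat p_N$. We do not prove these, because both are false.

**Example 2** (The random right-hand side) Let $h$ have confusion matrix $(0.01,0.01,0,0.98)$, and let $\mathcal H=\{h,-h\}$. Then $d=1$, $PL(h)=25/74$ and $\alpha>0$, so the sample size condition holds for large $N$. Take $N$ even, so that $\widehat p_N=1/2$ has positive probability.

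If the sample contains a false positive and no positive label, then $\widehat{PL}_N(h)=1$. Hence $\mathbb P\{G_N>1/2\}\ge0.99^N-0.98^N$. Since $e^{-1/64}<0.99$, this eventually exceeds $\Phi(1/2,1/2)=8eN(N+1)e^{-N/64}$, which refutes the first reading.

Given $\widehat p_N=1/2$, the value $\widehat{PL}_N(h)$ is the fraction of false positives among the $N/2$ negative examples. This fraction tends to $1/99$ in probability. Hence $\mathbb P\{G_N>1/4\mid\widehat p_N=1/2\}\to1$ while $\Phi(1/2,1/4)\to0$, which refutes the second reading.

## 5 Conclusion

After multiplication by the minority class proportion, a change in the pure loss is at most twice the largest change in the confusion matrix. This one fact reduces the VC bound for PA to the uniform convergence of frequencies. Since the inequality is symmetric in the two matrices, the same proof covers the true and the empirical class proportion. Its constant is sharp, but we do not claim that the tail bound (4) has the best dependence on the class proportion. A variance-sensitive version is a natural next question.

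## Appendix: Proofs

The proof of the main result consists of Lemma 1, Lemma 2, Theorem 2 and Corollary 1. Throughout, we abbreviate $PL$ to $r$.

**Lemma 1** *Any two confusion matrices satisfy $\max\{m,m'\}\,|r'-r|\le2\|C'-C\|_\infty$.*

*Proof* Every confusion matrix satisfies

$$D\ge m,\qquad |1-2p|\,r\le1,\qquad |1-2q|\,r\le1. \tag{$*$}$$

The first inequality holds because $D$ is a convex combination of $p$ and $1-p$. For the second, we may assume $p\le1/2$, since exchanging the names of the two classes preserves $L$ and $D$. Then $L\le p+q$ gives $(1-2p)L\le p+(1-2p)q=D$. The third follows by symmetry between $p$ and $q$.

Order the two matrices so that $m\ge m'$, that is, $|1-2p|\le|1-2p'|$. Write $\Delta L=L'-L$, and similarly for the other quantities. From $L=rD$, $L'=r'D'$ and $D=p+q-2pq$, we get

$$D\,\Delta r=\Delta L-r'\Delta D=\Delta L-r'(1-2p)\,\Delta q-r'(1-2q')\,\Delta p. \tag{8}$$

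By the ordering and $(*)$ for $C'$, the coefficients of $\Delta q$ and $\Delta p$ are at most $1$ in absolute value. Therefore

$$m\,|\Delta r|\le|\Delta L|+|\Delta p|+|\Delta q|=\max_{\pm,\pm}|\Delta(L\pm p\pm q)|.$$

The four quantities $L\pm p\pm q$ are $2-2TN$, $2FN$, $2FP$ and $-2TP$. So the maximum equals $2\|C'-C\|_\infty$. □

**Theorem 1** *For finite $\mathcal H$ and $\varepsilon\in(0,1]$, we have $\mathbb P\{G_N>\varepsilon\}\le8|\mathcal H|e^{-2N\beta^2\varepsilon^2}$.*

*Proof* Every confusion matrix has $L\le2D$, and hence $r\le2$. Indeed, by exchanging the class names we may assume $p+q\le1$. Then $4pq\le(p+q)^2\le p+q$, so $L\le p+q\le2D$.

Fix $h\in\mathcal H$. We may assume $L>0$, since otherwise $\beta=0$. Put $c=\min\{2,1+r\}\ge r$, and for $(a,b)\in[0,c]\times[-1,1]$ define

$$f_{a,b}(x,y)=\mathbf I\{h(x)\ne y\}-a(1-2p)\,\mathbf I\{h(x)=+1\}-b\,\mathbf I\{y=+1\}.$$

By $(*)$, the three coefficients are at most $1$, $c/r$ and $1$ in absolute value. Any two cells of Table 1 differ in exactly two of the three indicators. Thus the values of $f_{a,b}$ lie in an interval of length $1+c/r$. Since $D/(1+c/r)=L/(r+c)\ge\beta$, (F1) gives

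$$\mathbb P\big\{|(\widehat{\mathbb E}_N-\mathbb E)f_{a,b}|\ge D\varepsilon\big\}\le2e^{-2N\beta^2\varepsilon^2}. \tag{9}$$

Suppose that $\widehat r=\widehat{PL}_N(h)$ satisfies $|\widehat r-r|>\varepsilon$. We claim that some matrix $C'=C+\lambda(\widehat C_N-C)$ with $0<\lambda\le1$ has $r'\le c$ and $|r'-r|\ge\varepsilon$. If $\widehat r\le c$, take $\lambda=1$. Otherwise $c<\widehat r\le2$, so $c=1+r$. The error probability is then positive along the whole segment, and so is the denominator. By continuity, some point of the segment has $r'=1+r$, which proves the claim.

The identity (8) holds for either order of the matrices. With $a=r'\in[0,c]$ and $b=r'(1-2q')\in[-1,1]$, it reads

$$D(r'-r)=\lambda(\widehat{\mathbb E}_N-\mathbb E)f_{a,b}.$$

Hence $|(\widehat{\mathbb E}_N-\mathbb E)f_{a,b}|\ge D\varepsilon$. Since $f_{a,b}$ is affine in $(a,b)$, the same inequality holds at one of the four corners of the rectangle. Summing (9) over these corners and over $h$ completes the proof. □

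**Lemma 2** *If $\mathcal E$ produces at most $\Pi$ indicator vectors on any $2N$ points, then $Z=\sup_{E\in\mathcal E}|\widehat{\mathbb P}_N(E)-\mathbb P(E)|$ satisfies $\mathbb P\{Z>s\}\le4\sqrt N\,\Pi\,e^{-Ns^2}$ for $s>0$.*

*Proof* Draw a second, independent sample of size $N$. Let $W_E$ be the number of points of the first sample in $E$ minus the corresponding number for the second. Then $\mathbb E[W_E\mid\mathcal S_N]=N(\widehat{\mathbb P}_N(E)-\mathbb P(E))$, so the inequalities of Markov and Jensen give

$$\tfrac12e^{2Ns^2}\,\mathbb P\{Z>s\}\le\mathbb E\cosh(2sNZ)\le\mathbb E\sup_{E\in\mathcal E}\cosh(2sW_E). \tag{10}$$

Shuffling the $2N$ points uniformly does not change the last expectation. Condition on the points before the shuffle, and bound the supremum by a sum over at most $\Pi$ indicator vectors.

After the shuffle, a vector with $k$ ones is distributed as independent Bernoulli$(k/2N)$ variables $b_1,\dots,b_{2N}$ conditioned on $\sum_ib_i=k$. By (F3), this condition has probability at least $1/(2\sqrt N)$. The expectation of each term of the sum is therefore at most

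$$2\sqrt N\;\mathbb E\cosh\Big(2s\sum_{i=1}^N(b_i-b_{N+i})\Big)\le2\sqrt N\,e^{2N(2s)^2/8}=2\sqrt N\,e^{Ns^2},$$

where the $b_i$ are now unconditioned and the inequality is (F1). Thus the right side of (10) is at most $2\sqrt N\,\Pi\,e^{Ns^2}$. □

**Theorem 2** *If $\mathcal H$ has VC dimension $d\le2N$ and $t>0$, then $\mathbb P\{\max\{m,\widehat m_N\}G_N>t\}\le16\sqrt N(2eN/d)^de^{-Nt^2/4}$.*

*Proof* Let $\mathcal E$ consist of the cells $\{(x,y):h(x)=a,\ y=b\}$, where $h\in\mathcal H$ and $a,b\in\{+1,-1\}$. By (F2), we can take $\Pi=4(2eN/d)^d$. Applying Lemma 1 to $C(h)$ and $\widehat C_N(h)$ for each $h$ gives

$$\max\{m,\widehat m_N\}\,G_N\le2\sup_{E\in\mathcal E}\big|\widehat{\mathbb P}_N(E)-\mathbb P(E)\big|.$$

Now apply Lemma 2 with $s=t/2$. □

**Corollary 1** *For $N\ge14$ and $d\le2N$, the bounds (5), (6) and (7) hold.*

*Proof* For $N\ge14$, we have $16\sqrt N\le4(N+1)$. In Theorem 2, take $t=m\varepsilon$ to get (5) and $t=\min\{\pi,1-\pi\}\,\varepsilon$ to get (6). If $t=0$, the claimed bound exceeds $1$ and there is nothing to prove. To get (7), take $t$ to be half of its right side and use $2\widehat m_N=1-|2\widehat p_N-1|$. □

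## References

Cohen, J. (1960). A coefficient of agreement for nominal scales. *Educational and Psychological Measurement*, *20*(1), 37–46.

Cover, T. M., & Thomas, J. A. (2006). *Elements of information theory* (2nd ed.). Hoboken: Wiley.

Dembczyński, K., Kotłowski, W., Koyejo, O., & Natarajan, N. (2017). Consistency analysis for binary classification revisited. In *Proceedings of the 34th international conference on machine learning* (pp. 961–969).

Devroye, L., Györfi, L., & Lugosi, G. (1996). *A probabilistic theory of pattern recognition*. New York: Springer.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, *58*(301), 13–30.

Janson, S., Łuczak, T., & Ruciński, A. (2000). *Random graphs*. New York: Wiley.

Kotłowski, W., & Dembczyński, K. (2017). Surrogate regret bounds for generalized classification performance metrics. *Machine Learning*, *106*(4), 549–572. arXiv:1504.07272.

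Panchenko, D. (2003). Symmetrization approach to concentration inequalities for empirical processes. *Annals of Probability*, *31*(4), 2068–2081. arXiv:math/0405354.

Sauer, N. (1972). On the density of families of sets. *Journal of Combinatorial Theory, Series A*, *13*(1), 145–147.

Singh, S., & Khim, J. (2022). Optimal binary classification beyond accuracy. In *Advances in neural information processing systems*. arXiv:2107.01777.

Vapnik, V. N. (1998). *Statistical learning theory*. New York: Wiley.

Vapnik, V. N., & Chervonenkis, A. Y. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, *16*(2), 264–280.

Wang, J., Qian, Y., & Li, F. (2020). Learning with mitigating random consistency from the accuracy measure. *Machine Learning*, *109*, 2247–2281.

Wang, J., Qian, Y., Li, F., Liang, J., & Zhang, Q. (2023). Generalization performance of pure accuracy and its application in selective ensemble learning. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, *45*(2), 1798–1816.
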